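# A Bootstrap Variant of the Akaike Information Criterion for Mixed Models with Many Fixed Effects

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bootstrap-corrected Akaike criterion is constructed for linear mixed models in which the number of fixed effects may be proportional to the sample size. The data consist of $m$ independent cases of bounded size, with bounded moments of each order, and the number of covariance parameters is bounded. Normality is not required. The true mean and covariance are assumed to lie in a known full model whose leverages stay away from one. The candidate may misspecify both, subject to identifiability conditions and to conditions that spread the mean and its misfit over the cases. The criterion estimates the expected Kullback-Leibler discrepancy with bias $O(m^{-1/4})$, uniformly, even when the random effects covariance is singular or nearly so. When the pseudo-true covariance parameter stays away from the boundary, the bias is $O(m^{-1})$, and no estimator attains a smaller order over this class. The leverage condition cannot be dropped. Proofs are given in the Appendix.

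*Key words:* AIC, boundary parameter, Kullback-Leibler information, leverage, model selection criteria

# 1. Introduction

The Akaike (1973) information criterion, AIC, adds a penalty to the maximized likelihood in order to estimate the expected Kullback-Leibler discrepancy of a fitted model. Its penalty is derived for a fixed model and a growing sample, and it is inaccurate when the dimension is an appreciable fraction of the sample size. In normal linear regression with an adequate mean, the corrected criterion AICc removes this error (Sugiura, 1978; Hurvich and Tsai, 1989).

For mixed models, Azari, Li, and Tsai (2006) justified AICc for candidates that share a covariance structure. To compare covariance structures as well, Shang and Cavanaugh (2008) proposed the bootstrap criteria AICb1 and AICb2, building on Efron (1983), Cavanaugh and Shumway (1997), and Shibata (1997). Their main result asserts that both penalties are consistent and both criteria asymptotically unbiased, without normality and without correct specification.

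That result has two restrictions. It holds the dimension fixed, although large dimension is the reason for correcting AIC. It also requires an interior pseudo-true parameter, although a superfluous random effect places the parameter on the boundary.

We construct a criterion, AICbt, whose asymptotic unbiasedness needs neither restriction. We assume independent cases of bounded size, a bounded number of covariance parameters, and a full model for the first two moments with leverages bounded away from one. Section 3 lists these together with the moment and identifiability conditions. The number of fixed effects may then be any fraction, below one, of the number of observations. The bias is $O(m^{-1/4})$ up to and including the boundary. It is $O(m^{-1})$ in the interior, where this order is optimal. By contrast, the parametric versions of AICb1 and AICb2 can have bias of order $m$.

Müller, Scealy, and Welsh (2013) survey mixed model selection. With the dimension fixed, Takeuchi (1976) gave the penalty under misspecification, and Fujikoshi and Satoh (1997) and Yanagihara (2006) refined it for underspecified and nonnormal regression. Kubokawa (2011) and Kubokawa and Nagashima (2012) gave analytic and bootstrap corrections for mixed models with unknown covariance parameters. For regular, identically distributed data of fixed dimension, Yanagihara and Fujisawa (2012) reduced the bias to any fixed order. Our lower bound shows that this is impossible in the present class.

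On the boundary, Greven and Kneib (2010) showed that the marginal AIC is asymptotically biased. Mitchell, Allman, and Rhodes (2022) derived a correction for correctly specified models of fixed dimension. It depends on the generating parameter, and they discuss ways to estimate it. We know of no earlier criterion with vanishing bias for nonnormal mixed models of proportional dimension.

Several of our tools are borrowed. We use the quadratic estimator of Rao (1971), and leave-out residuals under the leverage condition of Kline, Saggio, and Sølvsten (2020). Anatolyev and Sølvsten (2023) use related devices to estimate variances of quadratic forms. Measuring the sensitivity of a fit by random perturbation follows Ye (1998). The proofs use the conditioning argument of Stein (1972), the boundary approximation of Self and Liang (1987), and moment-matching priors as in Lepski, Nemirovski, and Spokoiny (1999).

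Section 2 defines the criterion. Sections 3 and 4 give the assumptions and the results, and Section 5 concludes. The Appendix contains the proofs.

# 2. The Bootstrap AIC Variant

Let $Y=(y_1',\dots,y_m')'$, where $y_i$ has length $n_i$, and let $N=\sum_i n_i$. Under the generating law, write $Y=\mu+e$ with $Ee=0$ and $\operatorname{Cov}(e)=V_o$. For vectors and matrices, the subscripts $i$ and $ii'$ denote the blocks belonging to cases $i$ and $i'$. Designs are fixed.

The candidate is the normal mixed model

$$Y=X\beta+Zb+\varepsilon,\qquad V(\phi)=Z(I_m\otimes D)Z'+\sigma^2R. \tag{2.1}$$

Here $X$ has full column rank $p\ge0$, and $Z$ and $R$ are known and block diagonal. The vector $\phi\in\Phi\subset\mathbb R^k$ lists $\sigma^2$ and the free entries of $D$, so $V$ is linear in $\phi$. The random effects may be absent, and $\beta$ is unrestricted. Put

$$H(\phi)=V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1},\qquad P(\phi)=V^{-1}-H.$$

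The estimate $\hat\phi$ is a measurable minimizer over $\Phi$ of

$$\ell(\phi)=g(\phi)+Y'P(\phi)Y.$$

For maximum likelihood $g=\log|V|$, and for REML $g=\log|V|+\log|X'V^{-1}X|$. Our upper bounds cover both. Let $\hat\beta$ be the generalized least squares estimate at $\hat\phi$, and let $\hat\theta=(\hat\beta,\hat\phi)$.

Omitting a common constant, the goodness-of-fit term and the Kullback-Leibler discrepancy are

$$-2\log L(\hat\theta\mid Y)=\{\log|V|+Y'PY\}_{\phi=\hat\phi},$$

$$d(\hat\theta)=\{\log|V|+\operatorname{tr}(V^{-1}V_o)+\mu'P\mu+e'He\}_{\phi=\hat\phi}. \tag{2.2}$$

The last two terms in (2.2) are the $V^{-1}$-orthogonal decomposition of the squared length of $\mu-X\hat\beta$. The target and the bias adjustment are

$$\Delta=E\,d(\hat\theta),\qquad \mathrm b_o=\Delta-E\{-2\log L(\hat\theta\mid Y)\}.$$

We use a *full model* for the first two moments, typically the largest model under consideration:

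$$\mu\in\operatorname{col}(F),\qquad V_o=G(\psi_o),\qquad G(\psi)=\sum_{\nu=1}^r\psi_\nu G_\nu. \tag{2.3}$$

The matrix $F$ and the symmetric block diagonal matrices $G_\nu$ are known. Let $M$ be the orthogonal projector onto $\operatorname{col}(F)^\perp$, and put $\mathcal G_{\nu\nu'}=\operatorname{tr}(MG_\nu MG_{\nu'})$. An unbiased estimator of $\psi_o$ is

$$\tilde\psi=\mathcal G^{-1}(Y'MG_\nu MY)_{\nu\le r}.$$

We have $\operatorname{tr}\{H(\phi)G(\tilde\psi)\}=e'B(\phi)e$, where

$$B(\phi)=\sum_{\nu,\nu'}\operatorname{tr}\{H(\phi)G_\nu\}(\mathcal G^{-1})_{\nu\nu'}MG_{\nu'}M .$$

With $A=P-H+2B$, define

$$U(\phi)=e'Ae+2\mu'Pe-\operatorname{tr}(AV_o),\qquad S(\phi)=\ell(\phi)-E\ell(\phi)=e'Pe+2\mu'Pe-\operatorname{tr}(PV_o).$$

Since $\operatorname{tr}(BV_o)=\operatorname{tr}(HV_o)$, (2.2) gives the exact identity

$$-2\log L(\hat\theta\mid Y)+2\operatorname{tr}\{H(\hat\phi)G(\tilde\psi)\}-d(\hat\theta)=U(\hat\phi). \tag{2.4}$$

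For each fixed $\phi$, $U(\phi)$ has mean zero. The remaining bias therefore comes only from the dependence between $U$ and the $k$-dimensional estimate $\hat\phi$. It is governed by

$$\Gamma_{jl}(\phi)=\operatorname{Cov}\{\partial_jU(\phi),\partial_lS(\phi)\}$$

and by the sensitivity of $\hat\phi$ to the score. We estimate these in turn.

The matrix $\Gamma$ involves third and fourth cumulants of the errors. Ordinary residuals cannot stand in for the errors when the leverages do not vanish. Write $P_j=\partial_jP$ and $A_j=\partial_jA$, and define

$$u_i=M_{ii}^{-1}(MY)_i,\qquad w_{ji}=\sum_{i'\ne i}(P_j)_{ii'}y_{i'},\qquad v_{ji}=w_{ji}+(P_j)_{ii}(y_i-u_i).$$

The leave-one-case-out residual $u_i$ has mean zero. None of $y_i-u_i$, $w_{ji}$, and $v_{ji}$ involves $y_i$, and $Ev_{ji}=(P_j\mu)_i$.

For a polynomial $f(Y)$ of degree at most four, define its Wick transform by

$$[f]_\psi=f-\tfrac12\mathcal D f+\tfrac18\mathcal D^2f,\qquad \mathcal D=\sum_{s,t=1}^NG(\psi)_{st}\frac{\partial^2}{\partial Y_s\,\partial Y_t}.$$

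Set

$$\begin{aligned}
\hat\Gamma_{jl}(\phi,\psi)={}&2\operatorname{tr}\{A_jG(\psi)P_lG(\psi)\}+4\,[Y'P_jG(\psi)P_lY]_\psi\\
&+\sum_{i=1}^m\Big[\,u_i'\{(A_j)_{ii}u_i+2v_{ji}\}\;y_i'(P_l)_{ii}y_i+2\,u_i'w_{li}\;y_i'(A_j)_{ii}y_i\,\Big]_\psi .
\end{aligned}\tag{2.5}$$

Lemma 3 shows that $\hat\Gamma(\phi,\psi_o)$ is exactly unbiased for $\Gamma(\phi)$.

The sensitivity is estimated by a bootstrap that tilts the objective. Let $\hat\phi(s)$ be a measurable minimizer of $\ell(\phi)-s'\phi$ over $\Phi$. Let $\zeta\sim N(0,I_k)$ be independent of $Y$, and let $E_*$ denote expectation over $\zeta$. With $h=m^{1/4}$, put

$$\hat J=h^{-1}E_*\big\{(\hat\phi(h\zeta)-\hat\phi)\zeta'\big\}. \tag{2.6}$$

Writing $\langle\Gamma,J\rangle=\sum_{j,l}\Gamma_{jl}J_{jl}$, the criterion is

$$\mathrm{AICbt}=-2\log L(\hat\theta\mid Y)+\mathrm{bt},\qquad
\mathrm{bt}=2\operatorname{tr}\{H(\hat\phi)G(\tilde\psi)\}+\langle\hat\Gamma(\hat\phi,\tilde\psi),\hat J\rangle. \tag{2.7}$$

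In computation, $E_*$ is replaced by an average over $W$ draws, each requiring one refit. Since (2.7) is linear in $\hat J$, the bias of the criterion is the same for every $W\ge1$.

# 3. Description of Assumptions

Fix constants $K$ and $K_q$, $q\ge1$. Everything else, including $p$, the rank of $F$, and the generating law, may change with $m$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_q$ for the operator, Frobenius, and $L^q$ norms.

**Assumption 1**

(i) The cases are independent, $n_i,k,r\le K$, and $E|e_i|^q\le K_q$ for every $q$.

(ii) The set $\Phi$ is compact and convex. On $\Phi$, we have $|\phi|\le K$, $V(\phi)\succeq I/K$, and $\|\partial_jV\|\le K$.

**Assumption 2**

(i) Model (2.3) holds with $|\psi_o|\le K$, $\|G_\nu\|\le K$, and $\mathcal G\succeq mI/K$.

(ii) $M_{ii}\succeq I/K$ for every $i$.

**Assumption 3**

With $\bar\ell=E\ell$, there is a $\bar\phi\in\Phi$ such that $\Omega=\nabla^2\bar\ell(\bar\phi)\succeq mI/K$ and

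$$\bar\ell(\phi)-\bar\ell(\bar\phi)\ge m|\phi-\bar\phi|^2/K\quad\text{for all }\phi\in\Phi.$$

**Assumption 4**

We have $\sum_i|\mu_i|^8\le Km$. For each first or second partial derivative $\dot P$ of $P$ at $\bar\phi$, we have $\sum_i|(\dot P\mu)_i|^4\le Km$.

We say that the *interior condition* holds if the ball of radius $1/K$ about $\bar\phi$ lies in $\Phi$. It is imposed only where stated.

The errors need not be identically distributed or have densities. Assumption 2(ii) bounds the case leverages by $1-1/K$. No leverage or conditioning requirement is placed on $X$ separately.

Shang and Cavanaugh do not state a full model, but some such link among the cases is needed for a uniform result. Otherwise every sample would be the value of an admissible degenerate law, for which $\mathrm b_o=0$. A criterion with uniformly small bias would then need a nearly zero penalty at every sample.

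Assumption 3 is a quantitative form of their uniqueness and positive definiteness conditions. As an example, consider REML with a candidate whose mean and covariance are correct. Let $M_X$ project onto $\operatorname{col}(X)^\perp$. The excess $\bar\ell(\phi)-\bar\ell(\bar\phi)$ is then twice a Kullback-Leibler divergence between normal laws, and is comparable to $\|M_X\{V(\phi)-V_o\}M_X\|_F^2$. Thus Assumption 3 holds, on the boundary as well, whenever $\|M_XV(t)M_X\|_F^2/|t|^2$ is bounded below by a multiple of $m$.

The second part of Assumption 4 prevents a few cases from carrying the misfit. It is automatic if $\mu\in\operatorname{col}(X)$, since then $P\mu\equiv0$. It also follows from the first part if $p$ is fixed, $X$ has bounded entries, and $X'X/m$ is uniformly positive definite. In that case $H$ and its derivatives have entries of order $1/m$.

# 4. Presentation of Results

## 4.1 Accuracy of the Criterion

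**Theorem 1**

*Suppose Assumptions 1–4 hold. The constants below depend only on $K$, the $K_q$, and the displayed index $q$. In particular, they do not depend on $p$ or on the rank of $F$.*

*(a) Wherever $\bar\phi$ lies in $\Phi$,*

$$|E\,\mathrm{AICbt}-\Delta|\le Cm^{-1/4},\qquad \|\mathrm{bt}-\mathrm b_o\|_q\le C_q\,(1+p/\sqrt m).$$

*(b) If the interior condition also holds, then*

$$|E\,\mathrm{AICbt}-\Delta|\le C/m,\qquad \|\mathrm{bt}-\mathrm b_o\|_q\le C_q\,(1+p)/\sqrt m .$$

The bounds on $\mathrm{bt}-\mathrm b_o$ refer to the exact expectation in (2.6). The bias bounds are on the scale of AIC itself, on which the penalty may be of order $m$.

For fixed $p$, part (b) and the Borel-Cantelli lemma give $\mathrm{bt}-\mathrm b_o\to0$ almost surely. Thus AICbt has both properties sought by Shang and Cavanaugh, with rates. Part (a) also covers variance components that are zero or that tend to zero at any speed.

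## 4.2 Limits on Any Criterion

**Theorem 2**

*There are constants $K$ and $K_q$ for which the following hold for all large $m$. In each part, $\hat\Delta$ is any statistic with finite expectation, possibly randomized, and the candidate is fitted by maximum likelihood.*

*(a) For even $m$, there are a candidate and a full model, with all leverages equal to $1/2$, such that*

$$\sup|E\hat\Delta-\Delta|\ge\frac1{64m}.$$

*The supremum is over generating laws satisfying Assumptions 1–4 and the interior condition.*

*(b) For $1\le m_1\le m/2$, there are a candidate and a full model with $\operatorname{rank}F=m_1$ such that*

$$\sup|E\hat\Delta-\Delta|\ge\frac{m_1}{2m}.$$

*The supremum is over generating laws satisfying the same conditions, except for Assumption 2(ii).*

The bias order in Theorem 1(b) is therefore minimax over the class. Without the leverage condition, uniform asymptotic unbiasedness is impossible, even when the rank of $F$ is an arbitrarily small fixed fraction of $m$.

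## 4.3 Comparison with AICb1 and AICb2

The earlier criteria already fail in normal regression. Take $n_i=1$, $e\sim N(0,I)$, and a candidate without random effects, fitted by unrestricted maximum likelihood. Let $p/m\to c\in(0,1)$ and $|M_X\mu|^2=\lambda m$, with $\lambda$ fixed.

Under the parametric bootstrap, $m\hat\sigma^{*2}/\hat\sigma^2$ and $|X(\hat\beta^*-\hat\beta)|^2/\hat\sigma^2$ are independent $\chi^2_{m-p}$ and $\chi^2_p$ variables. The two penalties of Shang and Cavanaugh are therefore the constants

$$\mathrm{b1}=\frac{2m(p+1)}{m-p-2},\qquad \mathrm{b2}=2\,\mathrm{b1}+2m\,E\log(\chi^2_{m-p}/m).$$

The true adjustment is $\mathrm b_o=m(m+\lambda m+p)\,E|M_XY|^{-2}-m$. Hence

$$\frac{\mathrm b_o}m\to\frac{2c}{1+\lambda-c},\qquad \frac{\mathrm{b1}}m\to\frac{2c}{1-c},\qquad \frac{\mathrm{b2}-\mathrm{b1}}m\to\frac{2c}{1-c}+2\log(1-c)>0.$$

AICb2 has bias of order $m$ even for a correct candidate. AICb1, which here equals AICc, has bias of order $m$ whenever $\lambda>0$.

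# 5. Conclusion and Further Directions

Under Assumptions 1–4, the expected discrepancy of a linear mixed model can be estimated with uniformly vanishing bias. This remains true when the fixed effects are proportional in number to the observations, the errors are nonnormal, the candidate is misspecified, and the random effects covariance is singular. In the interior, the optimal order of the bias is $1/m$.

We have not determined the optimal order when the boundary is included. It lies between $m^{-1}$ and $m^{-1/4}$. Growing case sizes, crossed random effects, and a growing number of covariance parameters are not covered. Our results concern estimation of the discrepancy, and we have not studied selection frequencies by simulation.

# Appendix

We write $\xi=\mathcal O(a)$ if $\|\xi\|_q\le C_qa$ for every $q$, with constants as in Theorem 1. By Hölder's inequality these bounds may be multiplied. By Jensen's inequality they are preserved by $E_*$. Assumptions 1–4 are in force until the proof of Theorem 2.

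We begin with a moment inequality. It is a version of the bounds of Adamczak and Wolff (2015) for independent vectors with finite moments.

**Lemma 1**

*(i) If $\Psi$ is a polynomial of degree at most four in $e$, then*

$$\Psi-E\Psi=\mathcal O\Big(\sum_{j=1}^4\|E\nabla^j\Psi\|_F\Big).$$

*(ii) Let $\xi=\mathcal Ue$ with $\|\mathcal U\|\le C$, and let $\xi$ be divided into blocks $\xi_1,\dots,\xi_m$ of bounded dimension. Let $f_i$ be polynomials of degree at most four with coefficients bounded by $\tau_i$. Then*

$$\sum_i\{f_i(\xi_i)-Ef_i(\xi_i)\}=\mathcal O\Big(\big(\textstyle\sum_i\tau_i^2\big)^{1/2}\Big).$$

**Proof:**

Define the Appell polynomials of case $i$ by the formal series

$$\sum_\alpha a_{i\alpha}(x)\,t^\alpha/\alpha!=\exp(t'x)/E\exp(t'e_i).$$

For $0<|\alpha|\le4$, the variable $a_{i\alpha}(e_i)$ has mean zero and is $\mathcal O(1)$. Comparing coefficients in the expansion of $\exp(t'x)$ shows that every polynomial satisfies

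$$\Psi-E\Psi=\sum_{\alpha\ne0}c_\alpha\prod_i a_{i\alpha_i}(e_i),\qquad c_\alpha=E\partial^\alpha\Psi/\alpha!.$$

Group the terms by the last case $i$ with $\alpha_i\ne0$. The groups $d_i$ are martingale differences. Burkholder's (1973) inequality, followed by Minkowski's, gives

$$\Big\|\sum_id_i\Big\|_q^2\le C_q\sum_i\|d_i\|_q^2,\qquad q\ge2.$$

Each $d_i$ is a sum of boundedly many products. In each product, one factor is $a_{i\alpha}(e_i)$, and the other is an independent sum of the original type with one factor fewer. Induction on the number of factors gives $\|\Psi-E\Psi\|_q^2\le C_q\sum_\alpha c_\alpha^2$, which proves (i).

For (ii), part (i) gives $\xi_i=\mathcal O(1)$, so $\|E\nabla^jf_i(\xi_i)\|_F\le C\tau_i$. The $j$th derivative of the sum with respect to $e$ is $(\mathcal U')^{\otimes j}$ applied to the block diagonal array of the $\nabla^jf_i$. Its expectation has squared Frobenius norm at most $C\sum_i\tau_i^2$. Now apply (i). ∎

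We next record some bounds. On a neighborhood of $\Phi$ of fixed radius, $V\succeq I/(2K)$ and $0\preceq P,H\preceq V^{-1}$. Moreover,

$$\partial_jP=-P(\partial_jV)P,\qquad \partial_jH=-H(\partial_jV)P-V^{-1}(\partial_jV)H.$$

Thus the derivatives of $P$ and $H$ of any fixed order have bounded operator norm, and those of $H$ have rank at most $Cp$. It follows that $B$ and $A$ also have bounded derivatives. Since $|\mu|^2\le Cm$, the derivatives of $\bar\ell$ are $O(m)$.

By Lemma 1(i), each derivative of $U$ or $S$ at a fixed $\phi$ is $\mathcal O(\sqrt m)$. To pass to suprema, cover $\Phi$ by boundedly many balls inside the neighborhood and use Sobolev's inequality

$$\sup|f|^q\le C_q\int(|f|^q+|\nabla f|^q),\qquad q>k.$$

For each fixed $j$, this gives the first two of the bounds

$$\sup_\Phi|\nabla^jU|=\mathcal O(\sqrt m),\qquad \sup_\Phi|\nabla^jS|=\mathcal O(\sqrt m),\qquad \tilde\psi-\psi_o=\mathcal O(m^{-1/2}). \tag{A.1}$$

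The third follows directly from Lemma 1(i).

Call $e'\Lambda e+2a'e-\operatorname{tr}(\Lambda V_o)$ a *standard form* if $\Lambda$ is symmetric, $\|\Lambda\|\le C$, and $\sum_i|a_i|^4\le Cm$. By Assumption 4, the first and second derivatives of $U$ and $S$ at $\bar\phi$ are standard forms.

**Lemma 2**

*Let $Q$ be a standard form, and let $T=(T_l)$ be a vector of boundedly many standard forms.*

*(i) If $f$ is twice continuously differentiable, with $|\nabla f|\le L_1$ and $\|\nabla^2f\|\le L_2$, then*

$$\Big|E\{Qf(T)\}-\sum_l\operatorname{Cov}(Q,T_l)\,E\partial_lf(T)\Big|\le C(L_1\sqrt m+L_2m).$$

*(ii) $|E(QT_1T_2)|\le Cm$.*

**Proof:**

Let $Q$ have coefficients $(\Lambda,a)$. Then $Q=\sum_iQ_i$, where

$$Q_i=e_i'\Lambda_{ii}e_i-E(e_i'\Lambda_{ii}e_i)+2a_i'e_i+e_i'\sum_{i'\ne i}\Lambda_{ii'}e_{i'}.$$

Each $Q_i$ has mean zero conditionally on the other cases. Define $T_{li}$ in the same way from the coefficients of $T_l$, but with the last term doubled. Then $T^{(i)}=(T_l-T_{li})_l$ does not involve $e_i$, so

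$$E\{Qf(T)\}=\sum_iE\big[Q_i\{f(T)-f(T^{(i)})\}\big]. \tag{A.2}$$

Let $\gamma_i$ be one plus the largest norm of the $i$th block among the linear coefficients of these forms. Then $Q_i$ and $T_{li}$ are $\mathcal O(\gamma_i)$, and $\sum_i\gamma_i^4\le Cm$.

Put $W_l=\sum_iQ_iT_{li}$. Taking $f$ linear in (A.2) shows that $EW_l=\operatorname{Cov}(Q,T_l)$. Removing the diagonal blocks of a matrix at most doubles its operator norm. Lemma 1(ii) therefore applies with $\tau_i=C\gamma_i^2$, and gives $W_l-EW_l=\mathcal O(\sqrt m)$.

Expanding about $T$, the right side of (A.2) equals

$$\sum_lE\{W_l\,\partial_lf(T)\}+O\Big(L_2\sum_i\gamma_i^3\Big).$$

This proves (i). For $f(T)=T_1T_2$, identity (A.2) reads

$$E(QT_1T_2)=E(T_1W_2)+E(T_2W_1)-\sum_iE(Q_iT_{1i}T_{2i}).$$

Since $T_1$ and $T_2$ are centered and $\mathcal O(\sqrt m)$, each term is $O(m)$. ∎

From here on, we abbreviate

$$\Gamma=\Gamma(\bar\phi),\qquad Q=\nabla U(\bar\phi),\qquad T=\nabla S(\bar\phi),\qquad t=\hat\phi-\bar\phi.$$

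**Lemma 3**

*(i) $E\hat\Gamma(\phi,\psi_o)=\Gamma(\phi)$ for every $\phi\in\Phi$.*

*(ii) Each derivative of $\hat\Gamma$ in $(\phi,\psi)$, including the one of order zero, is $\mathcal O(m)$ at $\psi_o$ after taking the supremum over $\phi\in\Phi$.*

*(iii) At $(\bar\phi,\psi_o)$, the matrix $\hat\Gamma$ and its first derivatives differ from their expectations by $\mathcal O(\sqrt m)$.*

**Proof:**

For a vector $a$ and symmetric matrices $\Lambda,\Xi$ of order $n_i$, let

$$\kappa_{3i}(a,\Xi)=E(a'e_i\;e_i'\Xi e_i),\qquad \kappa_{4i}(\Lambda,\Xi)=\sum\Lambda_{st}\Xi_{uv}\operatorname{cum}(e_{is},e_{it},e_{iu},e_{iv}).$$

By independence of the cases,

$$\begin{aligned}
\Gamma_{jl}(\phi)={}&2\operatorname{tr}(A_jV_oP_lV_o)+4\mu'P_jV_oP_l\mu\\
&+\sum_i\Big\{\kappa_{4i}\big((A_j)_{ii},(P_l)_{ii}\big)+2\kappa_{3i}\big((P_j\mu)_i,(P_l)_{ii}\big)+2\kappa_{3i}\big((P_l\mu)_i,(A_j)_{ii}\big)\Big\}.
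\end{aligned}\tag{A.3}$$

At $\psi_o$, the Wick transform multiplies the formal series $\exp(x'Y)$ by $\exp(-x'V_ox/2)$, up to degree four. It therefore deletes second cumulants. More precisely, the expected transform of a product of at most four linear forms is the usual sum of products of cumulants, restricted to partitions with no block of size two. In particular, the first line of (2.5) has as its expectation the first line of (A.3).

Now $Eu_i=0$, and $u_i-e_i$ is independent of $e_i$. Any cumulant mixing $e_i$ with functions of the other cases vanishes. Let $z$ be a linear function of the other cases. The surviving partitions give

$$E\big[u_i'z\;y_i'\Xi y_i\big]_{\psi_o}=\kappa_{3i}(Ez,\Xi),$$

$$E\big[u_i'\Lambda u_i\;y_i'\Xi y_i\big]_{\psi_o}=\kappa_{4i}(\Lambda,\Xi)+2\kappa_{3i}(\Xi\mu_i,\Lambda).$$

In the first identity, only the partition with $z$ as its sole singleton survives. In the second, the survivors are the single block of size four and the two partitions whose sole singleton is a factor $y_i$.

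Apply these identities to (2.5), using

$$Ev_{ji}=(P_j\mu)_i,\qquad Ew_{li}=(P_l\mu)_i-(P_l)_{ii}\mu_i.$$

The terms containing $(P_l)_{ii}\mu_i$ cancel, and we obtain (A.3). This proves (i).

The first line of (2.5), and each of its derivatives, is a deterministic $O(m)$ term plus a quadratic form in $Y$ of bounded operator norm. It is $\mathcal O(m)$, and its centered version is $\mathcal O(\sqrt m)$ by Lemma 1(i).

For the second line, stack the centered versions of $y_i,u_i,v_{ji},w_{ji}$ and of the required $\phi$-derivatives into $\xi_i$. By Assumption 2(ii), $\xi=\mathcal Ue$ with $\|\mathcal U\|\le C$.

Before the transform is applied, each product has one factor $u_i$, two factors $y_i$, and one further factor. The transform replaces pairs of factors by bounded coefficients that are linear in $\psi$. Thus the $i$th summand, or any fixed derivative of it, is a polynomial in $\xi_i$ with coefficients bounded by

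$$\tau_i=C(1+|\mu_i|)^2(1+|\mu_i|+\eta_i).$$

Here $\eta_i$ is the largest norm of $(\dot P\mu)_i$ among the derivatives $\dot P$ involved.

At every $\phi$ in the neighborhood of $\Phi$, we have $\sum_i\eta_i^2\le C|\mu|^2\le Cm$. The Cauchy-Schwarz inequality gives $\sum_i\tau_i\le Cm$, and Sobolev's inequality then proves (ii).

In (iii), only first and second derivatives of $P$ at $\bar\phi$ occur. Assumption 4 gives $\sum_i\eta_i^4\le Cm$, and hence $\sum_i\tau_i^2\le Cm$. Apply Lemma 1(ii). ∎

The next lemma approximates the fit without assuming interiority. Define

$$\Pi(x)=\underset{z\in\Phi-\bar\phi}{\arg\min}\ \big\{\nabla\bar\ell(\bar\phi)'z+\tfrac12z'\Omega z-x'z\big\}.$$

Adding the variational inequalities at two arguments shows that $\Pi$ is Lipschitz with constant $K/m$.

**Lemma 4**

*For $s=0$ and for $s=h\zeta$,*

$$\hat\phi(s)-\bar\phi=\mathcal O(m^{-1/2}),\qquad \hat\phi(s)-\bar\phi=\Pi(s-T)+\mathcal O(m^{-1}).$$

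**Proof:**

Put $z=\hat\phi(s)-\bar\phi$. Minimality, Assumption 3, and convexity of $\Phi$ give

$$m|z|^2/K\le\bar\ell(\bar\phi+z)-\bar\ell(\bar\phi)\le\big(\sup_\Phi|\nabla S|+|s|\big)|z|.$$

The first claim follows from (A.1). Next,

$$\nabla\ell(\bar\phi+z)=\nabla\bar\ell(\bar\phi)+\Omega z+T+\rho,\qquad |\rho|\le\sup_\Phi\|\nabla^2S\|\,|z|+Cm|z|^2=\mathcal O(1). \tag{A.4}$$

The first-order condition for $\hat\phi(s)$ is thus the variational inequality that characterizes $\Pi(s-T-\rho)$. Hence $z=\Pi(s-T-\rho)$, and the Lipschitz bound gives the second claim. ∎

Write $\hat\Gamma=\hat\Gamma(\hat\phi,\tilde\psi)$. The function $\hat\Gamma(\phi,\psi)$ is a polynomial of degree at most two in $\psi$. Taylor's theorem, Lemmas 3 and 4, and (A.1) therefore give

$$\hat\Gamma=\hat\Gamma(\bar\phi,\psi_o)+\{E\nabla\hat\Gamma(\bar\phi,\psi_o)\}\cdot(t,\tilde\psi-\psi_o)+\mathcal O(1)=\Gamma+\mathcal O(\sqrt m). \tag{A.5}$$

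Also $\Gamma=O(m)$. By (2.4) and (2.7),

$$E\,\mathrm{AICbt}-\Delta=EU(\hat\phi)+E\langle\hat\Gamma,\hat J\rangle. \tag{A.6}$$

**Proof of Theorem 1(a):**

By (A.1) and Lemma 4,

$$U(\hat\phi)=U(\bar\phi)+Q'\Pi(-T)+\mathcal O(m^{-1/2}),\qquad EU(\bar\phi)=0.$$

Let $\Pi_h(x)=E_*\Pi(x+h\zeta)$. Its Jacobian is $\nabla\Pi_h(x)=h^{-1}E_*\{\Pi(x+h\zeta)\zeta'\}$. The Lipschitz bound on $\Pi$ gives

$$|\Pi_h-\Pi|\le Ch/m,\qquad |\nabla\Pi_h|\le C/m,\qquad |\nabla^2\Pi_h|\le C/(mh).$$

Replacing $\Pi$ by $\Pi_h$ changes $E\{Q'\Pi(-T)\}$ by $O(h/\sqrt m)$. Apply Lemma 2(i) to each coordinate of $x\mapsto\Pi_h(-x)$. This yields

$$EU(\hat\phi)=-\langle\Gamma,E\nabla\Pi_h(-T)\rangle+O\big(hm^{-1/2}+h^{-1}\big). \tag{A.7}$$

On the other hand, Lemma 4 and $E_*\zeta=0$ give

$$\hat J=\nabla\Pi_h(-T)+\mathcal O\big((mh)^{-1}\big).$$

Together with (A.5), this shows that

$$\langle\hat\Gamma,\hat J\rangle=\langle\Gamma,\nabla\Pi_h(-T)\rangle+\mathcal O(h^{-1}+m^{-1/2}). \tag{A.8}$$

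The leading terms of (A.7) and (A.8) cancel in (A.6). With $h=m^{1/4}$, the remainder is $O(m^{-1/4})$.

The derivatives of $H$ have bounded norm and rank at most $Cp$, so

$$\operatorname{tr}\{H(\hat\phi)G(\tilde\psi)\}=\operatorname{tr}\{H(\bar\phi)V_o\}+\mathcal O(p/\sqrt m). \tag{A.9}$$

By (A.8), $\langle\hat\Gamma,\hat J\rangle=\mathcal O(1)$. Hence $\mathrm{bt}-E\,\mathrm{bt}=\mathcal O(1+p/\sqrt m)$. Finally, $E\,\mathrm{bt}-\mathrm b_o$ is the bias just bounded. ∎

**Proof of Theorem 1(b):**

Now $\nabla\bar\ell(\bar\phi)=0$. By Lemma 4 and Markov's inequality, $\hat\phi(s)$ is interior except on an event of probability $O(m^{-q})$ for every $q$. Off that event $\nabla\ell(\hat\phi(s))=s$, while in general $\nabla\ell(\hat\phi(s))-s=\mathcal O(m)$. Hölder's inequality therefore gives

$$\nabla\ell(\hat\phi(s))=s+\mathcal O(m^{-2}),\qquad s\in\{0,h\zeta\}. \tag{A.10}$$

In what follows, unmarked derivatives are evaluated at $\bar\phi$.

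Put $t_0=-\Omega^{-1}T$. By (A.4) and (A.10), $t=t_0+\mathcal O(m^{-1})$. Expanding (A.10) one order further gives

$$t=t_0+t_1+\mathcal O(m^{-3/2}),\qquad t_1=-\Omega^{-1}\big\{(\nabla^2S)t_0+\tfrac12\nabla^3\bar\ell[t_0,t_0]\big\}.$$

Consequently,

$$U(\hat\phi)=U(\bar\phi)+Q't_0+Q't_1+\tfrac12t_0'(\nabla^2U)t_0+\mathcal O(m^{-1}).$$

The third and fourth terms are sums of boundedly many products of three standard forms, with deterministic coefficients of order $m^{-2}$. By Lemma 2(ii), their expectations are $O(m^{-1})$. Thus

$$EU(\hat\phi)=-\langle\Gamma,\Omega^{-1}\rangle+O(m^{-1}). \tag{A.11}$$

We next expand the penalty. Replacing $t$ by $t_0$ in (A.5), and recalling that $\tilde\psi$ is unbiased, we obtain

$$\hat\Gamma=\Gamma+\Gamma_1+\mathcal O(1),\qquad E\Gamma_1=0,\qquad \Gamma_1=\mathcal O(\sqrt m). \tag{A.12}$$

Let $s=h\zeta$ and $\delta=\hat\phi(s)-\hat\phi$. Lemma 4 gives $\delta=\mathcal O(h/m)$. Put

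$$\Omega_1=\nabla^2S+\nabla^3\bar\ell[t_0].$$

This matrix has mean zero, does not involve $\zeta$, and is $\mathcal O(\sqrt m)$. Subtract the two equations in (A.10), and average the Hessian along the segment from $\hat\phi$ to $\hat\phi(s)$. The result is

$$s=(\Omega+\Omega_1)\delta+\tfrac12\nabla^3\bar\ell[\delta,\delta]+\mathcal O(h/m).$$

It follows first that $\delta=\Omega^{-1}s+\mathcal O(hm^{-3/2})$. Substituting this back gives

$$\delta=\Omega^{-1}s-\Omega^{-1}\Omega_1\Omega^{-1}s-\tfrac12\Omega^{-1}\nabla^3\bar\ell[\Omega^{-1}s,\Omega^{-1}s]+\mathcal O(h/m^2).$$

Multiply by $\zeta'/h$ and apply $E_*$. The third term vanishes by symmetry of $\zeta$, leaving

$$\hat J=\Omega^{-1}-\Omega^{-1}\Omega_1\Omega^{-1}+\mathcal O(m^{-2}). \tag{A.13}$$

By (A.12) and (A.13),

$$\langle\hat\Gamma,\hat J\rangle=\langle\Gamma,\Omega^{-1}\rangle+\langle\Gamma_1,\Omega^{-1}\rangle-\langle\Gamma,\Omega^{-1}\Omega_1\Omega^{-1}\rangle+\mathcal O(m^{-1}).$$

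The two middle terms have mean zero and are $\mathcal O(m^{-1/2})$. With (A.6) and (A.11), this proves the bias bound. With (A.9), it proves the bound on $\mathrm{bt}-\mathrm b_o$. ∎

**Proof of Theorem 2:**

In both parts take $n_i=1$, $p=0$, $V(\phi)=\phi I$, $\Phi=[1/2,10]$, and $G(\psi)=\psi I$. Every generating law used below has variance one and $|y_i|\le3$. With $Y_2=\sum_iy_i^2$,

$$\hat\phi=\max(Y_2/m,1/2),\qquad d(\hat\theta)=m\log\hat\phi+(m+|\mu|^2)/\hat\phi .$$

In every instance, $\bar\phi=1+|\mu|^2/m$ lies in $[1,5]$ and $\operatorname{tr}M\ge m/2$. Assumptions 1, 2(i), 3, and 4 and the interior condition therefore hold with absolute constants.

In each part we construct two mixtures of such laws that give $Y$ the same distribution. Any statistic has the same expectation under both mixtures. Its largest absolute bias is thus at least half the difference between the two averages of $\Delta$.

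*(a)* Arrange the cases in pairs, and let $F$ consist of the pair indicators. Then $M_{ii}=1/2$. In a pair with mean $a$, where $a^2\le3$, let the two responses be independent with

$$\Pr(y=\pm2)=(1\pm a)^2/8,\qquad \Pr(y=0)=(3-a^2)/4.$$

This law has mean $a$ and variance one. The joint probabilities of the pair are polynomials of degree at most four in $a$.

Independently for each pair, take $a=\pm\sqrt x$ with a fair sign. The two priors for $x$ are as follows.

- Under the first, $x=0$ or $2$, with probabilities $1/4$ and $3/4$.
- Under the second, $x=1$ or $3$, with probabilities $3/4$ and $1/4$.

Both have first moment $3/2$ and second moment $3$, so they give $Y$ the same distribution. Their third moments are $6$ and $15/2$.

By symmetry among the pairs, the averages of $\Delta$ differ by $m$ times the difference in $E(x_1/\hat\phi)$, where $x_1$ belongs to the first pair. Let $Y_2'$ be the sum of squares from the other pairs. Its distribution is the same under both mixtures. Put

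$$g_j=E\big[1/\max\{(Y_2'+4j)/m,\,1/2\}\big],\qquad j=0,1,2.$$

Given $x_1$, the number of nonzero responses in the first pair is binomial with two trials and success probability $(1+x_1)/4$. Hence $E(1/\hat\phi\mid x_1)$ is a quadratic in $x_1$ with leading coefficient $(g_0-2g_1+g_2)/16$. The averages of $\Delta$ therefore differ in absolute value by

$$\tfrac{3}{32}\,m\,|g_0-2g_1+g_2|.$$

On the event $Y_2'\ge m/2$, the second difference inside the expectation equals

$$\frac{32m}{Y_2'(Y_2'+4)(Y_2'+8)}\ge\frac1{2m^2},$$

because $Y_2'+8\le4m$. On the complementary event it is bounded. That event has exponentially small probability, since $Y_2'$ is a sum of $m/2-1$ independent bounded variables of mean $5$. Thus $g_0-2g_1+g_2\ge1/(3m^2)$ for large $m$. The two averages differ by at least $1/(32m)$, which proves (a).

*(b)* Let $F$ consist of the indicators of the first $m_1$ cases, and let the remaining responses be fair signs. For each of the first $m_1$ cases, choose its law independently as follows.

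- In the first mixture, the law is uniform on $\{1,3\}$ or uniform on $\{-1,-3\}$, with equal probabilities.
- In the second mixture, the law is uniform on $\{-1,1\}$ with probability $1/2$. Otherwise it is one of the two laws on $\{-3,3\}$ with means $\pm\sqrt8$, each chosen with probability $1/4$.

All these laws have variance one. Under both mixtures, each of the first $m_1$ responses is uniform on $\{\pm1,\pm3\}$. Here $\hat\phi=Y_2/m$, so each component law has

$$\Delta=mE\log(Y_2/m)+m\,(EY_2)\,E(1/Y_2).$$

The first term has the same average under both mixtures. In every component of the second mixture, $Y_2$ is constant, so the last term equals $m$.

In every component of the first mixture, $\operatorname{Var}Y_2=16m_1$, $EY_2\le3m$, and $Y_2\le5m$. Therefore

$$(EY_2)\,E(1/Y_2)-1=E\,\frac{(Y_2-EY_2)^2}{Y_2\,EY_2}\ge\frac{16m_1}{15m^2}.$$

The averages of $\Delta$ differ by at least $m_1/m$, which proves (b). ∎
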